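# Coalition-Resilient Mediators in Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Pai, Rogers, Roth and Ullman showed that every $O(1/n)$-large game with $n$ players and $k$ actions has a prior-free strong mediator from which no single player gains more than $\tilde O(\sqrt k\,n^{-1/4})$ by deviating. Their argument uses joint differential privacy, and it extends to coalitions only up to size about $\sqrt n$. Under the same hypotheses, we construct a mediator for which no member of any coalition of $t$ players gains more than $\tilde O(\sqrt k\,(t/n)^{1/6})$. For fixed $k$ the error vanishes whenever $t=o(n)$. This range is optimal, and we prove that the reduction from privacy cannot reach it. When payoffs are Lipschitz functions of linear statistics, we obtain error $\tilde O((kt/n)^{1/3})$, with logarithmic dependence on the number of statistics. For these games the exponent $1/4$ improves even for a single deviator.

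## 1 Introduction

A mediator collects reports and recommends actions. It cannot pay the players or force them to take part. A *strong* mediator can verify the type of anyone who does take part. Kearns, Pai, Rogers, Roth and Ullman (2015), henceforth KPRRU, proved that this is enough to coordinate any large game on an approximate correlated equilibrium of the realized game, without a prior.

Their guarantee concerns one deviator at a time. In a large population, however, one decision can move many players: a fleet operator can withdraw all of its vehicles from a routing service. A group of $t=o(n)$ players has a negligible direct effect on the payoffs of others. It may nevertheless have a large effect on which equilibrium the mediator selects. Differential privacy controls this second effect only when $t\ll\sqrt n$.

Our main result controls it for all $t=o(n)$, at a polynomial rate. As in KPRRU, we assume only largeness and private values, and the type space is arbitrary.

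The proof replaces privacy by a weaker requirement. Privacy asks that a change of reports usually leave *all* other recommendations intact. We ask only that *each* other recommendation usually stay intact. The difficulty is that learning dynamics can amplify a small discrepancy from round to round. We prevent this by adding noise along the gradients of smoothed payoff functions. One shift of this noise cancels the first-order effect of a discrepancy on all players at once, at a cost that does not grow with their number.

Section 3 reduces incentives to this stability property and states the results. Section 4 treats aggregative games, and Section 5 treats general games. Section 6 gives lower bounds.

The general result has two limitations. It improves on the bound from privacy only for $t\gtrsim n^{1/4}$, so the rate for a single deviator in unrestricted games remains that of KPRRU. Its mediator is also not claimed to be computationally efficient. The aggregative result has neither limitation.

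### 1.1 Related Work and Discussion

**Mediators.** The model, and the plan of simulating no-regret dynamics with noise, are due to KPRRU. Rogers and Roth (2014) treat congestion games. Cummings, Kearns, Roth and Wu (2015) treat games with a common $d$-dimensional aggregator and obtain error $\tilde O(\sqrt d\,n^{-1/3})$ in time exponential in $d$. The mediators in those two papers need no verification and select Nash equilibria, so our results do not subsume them. McSherry and Talwar (2007) observed that private mechanisms resist small coalitions. Applying this observation to KPRRU gives the first row below, which is the best earlier coalition bound we know for general large games.

| Result | Games | Error against $t$ players | Vanishes for ($k,d$ fixed) |
|---|---|---|---|
| KPRRU with group privacy | Large | $\tilde O(\sqrt{kt}\,n^{-1/4})$ | $t\ll\sqrt n$ |
| Theorem 3 | Large | $\tilde O(\sqrt k\,(t/n)^{1/6})$ | $t=o(n)$ |
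| Theorem 4 | Aggregate dimension $d$ | $\tilde O((kt\log(2d)/n)^{1/3})$ | $t=o(n)$ |
| Theorem 9 (lower bound) | Aggregate dimension 1 | $\Omega(\sqrt{t/n})$ | |

**Coalitions and stability.** Our solution concept is an approximate, ex-post version of the resilience of Abraham, Dolev, Gonen and Halpern (2006). Measuring an algorithm's stability by coupling its outputs is in the spirit of Varma and Yoshida (2021). Limiting influence by random sampling is a standard device in mechanism design.

**Techniques.** We use the swap-regret algorithm of Blum and Mansour (2007), the regularization of Lasry and Lions (1986), and randomized multilevel Monte Carlo (Giles 2008; Rhee and Glynn 2015). Shifting noise to keep two trajectories close, and paying in relative entropy, is the asymptotic coupling method from stochastic PDEs (Hairer 2002). Our privacy lower bound combines Lipschitz queries built from codes (De 2012) with a fingerprinting-style correlation argument (Bun, Ullman and Vadhan 2014).

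## 2 Model and Preliminaries

There are $n$ players, each with action set $[k]$, where $k\ge2$. Types lie in an arbitrary set $\mathcal T$. Player $i$ of type $\theta$ has utility $u_i(\theta,\mathbf a)\in[0,1]$. The game is *$\lambda$-large* if changing one player's action changes any other player's utility by at most $\lambda$.

We take $\lambda=1/n$. For $\lambda=c/n$ with $c>1$, rescaling utilities multiplies our errors by $c$. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance.

### 2.1 Mediated Games

A mediator $\mathcal M$ maps reports in $(\mathcal T\cup\{\bot\})^n$ to a random action profile. We treat $\bot$ as a type whose utility is identically zero.

The strongly mediated game is that of KPRRU. Player $i$ either reports her true type and applies a map $f_i:[k]\to[k]$ to her recommendation, or reports $\bot$ and uses a constant map $f_i$. *Nice behavior* is to opt in and obey.

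**Definition (Accuracy).** $\mathcal M$ is *$\alpha$-accurate* if, for every report profile $\tau$, the law of $\mathbf a\sim\mathcal M(\tau)$ is an $\alpha$-approximate correlated equilibrium. That is, for all $i$ and $f:[k]\to[k]$,
$$\mathbb E\,u_i(\tau_i,(f(a_i),\mathbf a_{-i}))\le \mathbb E\,u_i(\tau_i,\mathbf a)+\alpha .$$

**Definition (Resilience).** $\mathcal M$ is *$(t,\eta)$-resilient* if, at every type profile, no joint deviation from nice behavior by at most $t$ players raises the expected utility of any one of them by more than $\eta$.

For $t=1$ this says that nice behavior is an $\eta$-approximate ex-post Nash equilibrium, which is the conclusion of KPRRU. For larger $t$, the coalition may know all types, share randomness, and sacrifice some members to benefit another. As the mediated game prescribes, each member sees only her own recommendation.

### 2.2 No-Regret Learning from Estimates

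For a mixed profile $p$, let $F_i(p)\in[0,1]^k$ list the expected payoffs of player $i$'s actions against $p_{-i}$, under her reported type.

The Blum–Mansour learner with rate $\beta$ receives gain vectors $G_1,G_2,\ldots\in\mathbb R^k$. In round $s$ it outputs the stationary distribution $q_s$ of the positive stochastic matrix
$$Q_s(a,b)\propto\exp\Big(\beta\sum_{r<s}q_r(a)G_r(b)\Big).$$

Both of our mediators use the following template. For $T$ rounds, run one learner per player, with outputs $q_{i,s}$ and random gains $G_{i,s}$. Part of the randomness is designated *shared*, although none of it is shown to the players. Set
$$p_{i,s}=\mathbb E[q_{i,s}\mid\text{shared randomness before round }s].$$
Finally, draw $s$ uniformly from $[T]$ and recommend independent actions $a_i\sim p_{i,s}$.

**Lemma 1.** Suppose that for all $i$ and $s$, conditionally on all randomness before round $s$,
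$$\|\mathbb E\,G_{i,s}-F_i(p_s)\|_\infty\le b,\qquad \mathbb E\|G_{i,s}\|_\infty^2\le V .$$
With $\beta=\sqrt{2k\ln k/(VT)}$, the template is $\alpha$-accurate for $\alpha=\sqrt{2Vk\ln k/T}+2b$.

The proof is in Appendix A. We always use this value of $\beta$.

We also always take $T=4^L$ for an integer $L\ge1$. A *random level* equals $\ell\in\{1,\dots,L\}$ with probability $4^{-\ell}$, and equals $0$ otherwise.

## 3 Stability and Incentives

**Definition (Stability).** $\mathcal M$ is *$(t,\varepsilon)$-stable* if the following holds whenever report profiles $\tau,\tau'$ agree outside a set $S$ with $|S|\le t$. There is a coupling of $\mathbf a\sim\mathcal M(\tau)$ and $\mathbf a'\sim\mathcal M(\tau')$ with $\Pr[a_j\ne a'_j]\le\varepsilon$ for every $j\notin S$.

**Theorem 2.** In a $1/n$-large game, an $\alpha$-accurate and $(t,\varepsilon)$-stable mediator is $(t,\ \alpha+2\varepsilon+t/n)$-resilient.

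*Proof.* Let a coalition $C$ deviate at type profile $\tau$. Let $S\subseteq C$ be the members who opt out, and let $\tau'$ be the resulting reports. Couple $\mathbf a$ and $\mathbf a'$ as in the definition. The profile actually played is $\mathbf b$, where $b_j=f_j(a'_j)$ for $j\in C$ and $b_j=a'_j$ otherwise.

Fix $i\in C$. In expectation, $\mathbf b_{-i}$ and $\mathbf a_{-i}$ differ in at most $t+\varepsilon n$ places. Also $b_i=f_i(a_i)$ except with probability $\varepsilon$: for $i\notin S$ this follows from stability, and for $i\in S$ the map $f_i$ is constant. Hence
$$\mathbb E\,u_i(\tau_i,\mathbf b)\le\mathbb E\,u_i(\tau_i,(f_i(a_i),\mathbf a_{-i}))+2\varepsilon+t/n .$$
Accuracy completes the proof. ∎

Under $(\epsilon,\delta)$-joint differential privacy, changing one report moves the joint law of the other recommendations by at most $\epsilon+\delta$ in total variation. Such a mediator is therefore $(t,t(\epsilon+\delta))$-stable. KPRRU achieve accuracy $\tilde O(k/(\epsilon\sqrt n))$, and optimizing $\epsilon$ gives the first row of the table.

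We obtain stability directly. The next theorem is our main result.

**Theorem 3 (General games).** For every $1/n$-large game and every $1\le t\le n$, there is an $\eta$-accurate, $(t,\eta)$-resilient mediator with
$$\eta=O\!\left(\sqrt k\,\log k\,\Big(\frac tn\Big)^{1/6}\log\frac{2n}t\right).$$

**Remark.** The implied constant is absolute. The bound does not involve $\mathcal T$, and it depends on $n$ only through $t/n$.

Say that a game has *aggregate dimension $d$* if, for every player $i$, type $\theta$ and action $a$,
$$u_i(\theta,(a,\mathbf a_{-i}))=\phi\Big(\frac1n\sum_{j\ne i}c_j(a_j)\Big).$$
Here $c_j:[k]\to[0,1]^d$, and $\phi:[0,1]^d\to[0,1]$ is $1$-Lipschitz in the sup norm. Both $\phi$ and the $c_j$ may depend on $(i,\theta,a)$, so no common aggregator is required.

Such games are $1/n$-large. Every $1/n$-large polymatrix game has aggregate dimension $1$.

**Theorem 4 (Aggregative games).** For every game of aggregate dimension $d$ and every $1\le t\le n$, there is an $\eta$-accurate, $(t,\eta)$-resilient mediator with
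$$\eta=O\!\left(\Big(\frac{t\,k\log k\,\log(dk)}{n}\Big)^{1/3}\log\frac{2n}t\right).$$
It uses $\mathrm{poly}(n,k,d)$ real operations and evaluations of the maps $\phi$ and $c_j$.

**Remark.** At $t=1$ the error is $\tilde O((k/n)^{1/3})$ for polynomial $d$. It beats the rate of KPRRU whenever $\log d\le n^{1/4-\Omega(1)}$.

## 4 Resilient Mediators for Aggregative Games

In an aggregative game, payoffs can be estimated from a sample of players, and a player who is never sampled influences nobody else. Taking an accurate sample in every round would touch too many players. We therefore take large samples rarely and use them to correct the bias of small ones.

*Proof of Theorem 4.* Put $\mu=t/n$ and $\kappa=k\ln k\ln(dk)$. We may assume $\kappa\mu\le1$, since otherwise the bound is trivial. Let $L\ge1$ be least with $T=4^L\ge(\kappa/\mu^2)^{1/3}$. Then $T\le4/\mu\le 4n$.

*The mediator.* All randomness is shared, so $p_{i,s}=q_{i,s}$. In round $s$, draw a random level $\ell$. If $\ell=0$, all gains are zero. Otherwise draw independent uniform players $J_1,\dots,J_{4^\ell}$.

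For each $i$ and $a$, use the maps $\phi,c_j$ associated with $(i,\tau_i,a)$, and set $c_i=0$. Let $\bar c_j=\mathbb E_{a_j\sim p_{j,s}}c_j(a_j)$, and define
$$v_0=0,\qquad v_h=\phi\Big(4^{-h}\sum_{r\le4^h}\bar c_{J_r}\Big)\quad(1\le h\le\ell),\qquad G_{i,s}(a)=4^\ell(v_\ell-v_{\ell-1}).$$

*Accuracy.* Condition on the past, and let $v=\phi(\frac1n\sum_j\bar c_j)$. Hoeffding's inequality and a union bound over $dk$ coordinates give
$$\mathbb E\max_a|v_h-v|^2=O(4^{-h}\log(dk)),\qquad |F_i(p_s)(a)-v|=O\big(\sqrt{\log(dk)/n}\big).$$
The first bound also holds for $h=0$.

Averaging over the level telescopes, so $\mathbb E\,G_{i,s}(a)=\mathbb E\,v_L$. Each level contributes $O(\log(dk))$ to $\mathbb E\|G_{i,s}\|_\infty^2$. Thus Lemma 1 applies with $b=O(\sqrt{\log(dk)/T})$ and $V=O(L\log(dk))$. It gives $\alpha=O(\sqrt{\kappa L/T})$.

*Stability.* Run the mediator on $\tau$ and $\tau'$ with the same levels and samples. If no member of $S$ is ever sampled, induction on $s$ shows that every player outside $S$ has the same gains and strategies in both runs. Their recommendations can then be taken equal. The expected number of samples is $LT$, so the mediator is $(t,LT\mu)$-stable.

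Theorem 2 now gives $\eta=O(\sqrt{\kappa L/T}+LT\mu)=O(L(\kappa\mu)^{1/3})$. Each of the $T\le4n$ rounds takes polynomially many operations. ∎

## 5 Resilient Mediators for General Games

For general payoffs we cannot rely on a small sample. We instead let every player influence the dynamics, and prevent that influence from growing.

### 5.1 Smoothing the Payoffs

Embed mixed profiles in $\mathbb R^{nk}$ by
$$z(p)=\big(\sqrt{p_j(a)/n}\,\big)_{j,a}.$$
The following lemma, proved in Appendix A, splits each payoff into smooth pieces of decreasing size.

**Lemma 5.** For each player $i$, report $\tau_i$ and action $a$, there are differentiable functions $g^\ell_{i,a}:\mathbb R^{nk}\to\mathbb R$, for $\ell\ge1$, that do not depend on the other reports and satisfy:

1. $|g^\ell_{i,a}|\le3\cdot2^{-\ell}$ and $\|\nabla g^\ell_{i,a}\|\le2$;
2. $\nabla g^\ell_{i,a}$ is $2^{\ell+1}$-Lipschitz;
3. $\big|\sum_{\ell=1}^Lg^\ell_{i,a}(z(p))-F_i(p)(a)\big|\le2^{-L}$ for all $p$ and $L$.

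### 5.2 No-Regret Dynamics with Gradient Noise

**Algorithm NR-GRADIENT.** Set $T=4^L$ and $\rho=(3kLT)^{-1/2}$. Follow the template, generating the gains of round $s$ as follows.

1. Draw a random level $\ell_s$ and a vector $\gamma_s\sim N(0,I_{nk})$. These form the shared randomness.
2. For each player draw $\xi_{i,s}\sim N(0,I_k)$, which is not shared.
3. If $\ell_s=0$, set $Y_{i,s}=G_{i,s}=0$ for all $i$.
4. If $\ell_s=\ell\ge1$, put $z_s=z(p_s)$ and set
$$Y_{i,s}(a)=2^\ell g^\ell_{i,a}(z_s)+\rho\,\langle\nabla g^\ell_{i,a}(z_s),\gamma_s\rangle,\qquad G_{i,s}=2^\ell(Y_{i,s}+\xi_{i,s}).$$

All draws are independent. The template averages over the $\xi$'s when it forms $p_{i,s}$. Hence $p_s$ and $Y_{i,s}$ are functions of the reports and the shared randomness alone.

**Lemma 6 (Accuracy).** NR-GRADIENT is $\alpha$-accurate for $\alpha=O(\log k\,\sqrt{kL/T})$.

*Proof.* Condition on the past. Both noises are centered, so $\mathbb E\,G_{i,s}(a)=\sum_{\ell=1}^Lg^\ell_{i,a}(z_s)$. By Lemma 5 we may take $b=2^{-L}=T^{-1/2}$.

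Given a nonzero level, each coordinate of $Y_{i,s}+\xi_{i,s}$ is Gaussian. Its mean is at most $3$ in absolute value, and its variance is at most $1+4\rho^2\le2$. Each level therefore contributes $O(\log k)$ to $\mathbb E\|G_{i,s}\|_\infty^2$. Apply Lemma 1 with $V=O(L\log k)$. ∎

**Theorem 7 (Stability).** For every $t\ge 1$, NR-GRADIENT is $\big(t,\ 12LT\sqrt{kt/n}\big)$-stable.

The two noises have separate roles. Averaging over $\xi_i$ makes player $i$'s strategy a Lipschitz function of her signals $Y_{i,s}$. Shifting $\gamma_s$ removes from those signals the first-order effect of any discrepancy in $z_s$.

*Proof.* Let $\tau,\tau'$ agree outside $S$, where $|S|\le t$, and put $\mu=t/n$. Run the algorithm on $\tau$ with shared randomness $(\ell_s,\gamma_s)_s$. Run it on $\tau'$ with $(\ell_s,\gamma'_s)_s$, where $\gamma'_s$ is defined below. Primes refer to the second run. Set
$$K_{i,s}=\frac12\sum_{r<s}\|Y_{i,r}-Y'_{i,r}\|^2\quad(i\notin S),\qquad Z_s=2\mu+\frac1n\sum_{i\notin S}K_{i,s},\qquad D_s=\|z_s-z'_s\|.$$
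These quantities are determined before round $s$, and $Z_s$ is nondecreasing. Call round $s$ *good* if $Z_s\le\rho^2/T$. Define
$$\gamma'_s=\begin{cases}\gamma_s+2^{\ell_s}(z_s-z'_s)/\rho&\text{if $s$ is good and }\ell_s\ge1,\\ \gamma_s&\text{otherwise.}\end{cases}$$
Let $s^*$ be the first round that is not good, or $T+1$ if all $T$ rounds are good.

*Step 1: close signals give close strategies.* Fix the shared randomness and a player $i\notin S$. Consider the Gaussians with identity covariance and means $(Y_{i,r})_{r<s}$ and $(Y'_{i,r})_{r<s}$. Their relative entropy is $K_{i,s}$.

The distributions $p_{i,s}$ and $p'_{i,s}$ are the images of these Gaussians under the same randomized map: rescale according to the levels, run the learner, and sample from its output. By data processing and the inequality $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$,
$$\big\|\sqrt{p_{i,s}}-\sqrt{p'_{i,s}}\big\|^2\le K_{i,s}.\tag{1}$$
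For $i\in S$ the left side is at most $2$. Averaging over players gives
$$D_s^2\le Z_s.\tag{2}$$

*Step 2: the first-order term cancels.* Consider a good round with level $\ell\ge1$. For $i\notin S$, both runs use the same function $g=g^\ell_{i,a}$. By the definition of $\gamma'_s$,
$$Y'_{i,s}(a)-Y_{i,s}(a)=2^\ell\big[g(z'_s)+\langle\nabla g(z'_s),z_s-z'_s\rangle-g(z_s)\big]+\rho\,\langle\nabla g(z'_s)-\nabla g(z_s),\gamma_s\rangle .$$
The bracket is a Taylor remainder. By Lemma 5, the first term is at most $4^\ell D_s^2$ in absolute value. Given the past and the level, the second term is centered with variance at most $4^{\ell+1}\rho^2D_s^2$.

Since the round is good, (2) gives $4^\ell D_s^2\le TZ_s\le\rho^2$. The conditional second moment of the difference is therefore at most $5\cdot4^\ell\rho^2Z_s$. Averaging over the level and summing over actions shows that, in a good round,
$$\mathbb E[K_{i,s+1}-K_{i,s}\mid\text{past}]\le\tfrac52kL\rho^2Z_s\le Z_s/T.\tag{3}$$

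*Step 3: the runs stay close.* By (3), $\mathbb E\,Z_{(s+1)\wedge s^*}\le(1+1/T)\,\mathbb E\,Z_{s\wedge s^*}$. Since $Z_1=2\mu$,
$$\mathbb E\,Z_{s\wedge s^*}\le2e\mu\le6\mu\qquad(s\le T+1).\tag{4}$$
Put $\Delta=3LT\sqrt{k\mu}$. Summing (3) over good rounds, and applying Markov's inequality to (4), gives
$$\mathbb E\,K_{i,s^*}\le6\mu\quad(i\notin S),\qquad\Pr[s^*\le T]\le\frac{6\mu T}{\rho^2}\le2\Delta^2.\tag{5}$$

*Step 4: the shift barely changes the law.* The past values of $\gamma$ can be recovered inductively from those of $(\ell,\gamma')$. Hence, given the past of the second run, $\ell_s$ has its usual law. Given also $\ell_s$, the vector $\gamma'_s$ is Gaussian with identity covariance and mean $\gamma'_s-\gamma_s$.

By the chain rule, (2) and (4), the relative entropy of the law of $(\ell_s,\gamma'_s)_s$ with respect to that of $(\ell_s,\gamma_s)_s$ is
$$\frac12\sum_{s=1}^T\mathbb E\|\gamma'_s-\gamma_s\|^2=\frac{L}{2\rho^2}\sum_{s=1}^T\mathbb E\big[D_s^2\mathbf 1_{s<s^*}\big]\le\frac{3\mu LT}{\rho^2}=\Delta^2 .$$
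By Pinsker's inequality, the output law of the second run is within total variation $\Delta$ of $\mathcal M(\tau')$.

*Step 5: coupling the outputs.* Select the same round $s$ in both runs. Independently for each player $j$, couple $p_{j,s}$ and $p'_{j,s}$ maximally. Cauchy–Schwarz gives $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|$. By (1) and (5), the two recommendations to a player $j\notin S$ differ with probability at most
$$\Pr[s^*\le T]+\mathbb E\sqrt{K_{j,s^*}}\le2\Delta^2+\sqrt{6\mu}.$$
Finally, couple the second output maximally with a true sample of $\mathcal M(\tau')$. The total probability of disagreement is at most $2\Delta^2+\sqrt{6\mu}+\Delta$. This is at most $4\Delta$ if $\Delta\le1$, and the claim is trivial otherwise. ∎

*Proof of Theorem 3.* Put $\mu=t/n$, and let $L\ge1$ be least with $4^L\ge\mu^{-1/3}$. Then $T\le4\mu^{-1/3}$ and $L=O(\log(2/\mu))$. Lemma 6 gives $\alpha=O(\sqrt{kL}\,\log k\;\mu^{1/6})$, and Theorem 7 gives $\varepsilon=O(L\sqrt k\,\mu^{1/6})$. Apply Theorem 2. ∎

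## 6 Discussion

We close with two lower bounds, both proved in Appendix B.

### 6.1 Privacy Versus Stability

A better private algorithm would not give Theorem 3. KPRRU prove an accuracy lower bound for constant privacy parameters. The next result supplies the dependence on those parameters.

**Theorem 8.** Let $n$ be sufficiently large and $n^{-1/3}\le\alpha\le1/960$. There is a $1/n$-large game with two actions and two types in which every $\alpha$-accurate, $(\epsilon,\delta)$-jointly differentially private mediator has
$$\epsilon+\delta=\Omega\big(1/(\alpha\sqrt n)\big).$$

Apply this with accuracy threshold $\min\{1/960,\sqrt t\,n^{-1/4}\}$. It follows that the guarantee $\alpha+t(\epsilon+\delta)$ supplied by privacy is, in the worst case, $\Omega(\min\{1,\sqrt t\,n^{-1/4}\})$. In particular, that guarantee is bounded away from zero for coalitions of size $\sqrt n$. There Theorem 3 gives error $\tilde O(n^{-1/12})$ for fixed $k$.

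### 6.2 Improving the Bounds

No mediator, private or otherwise, can tolerate linear-size coalitions with vanishing error.

**Theorem 9.** For every even $n$ there is a game with two actions, two types and aggregate dimension $1$ in which every $(t,\eta)$-resilient mediator, $1\le t\le n$, has $\eta\ge\frac1{48}\sqrt{t/n}$.

Thus, for fixed $k$, all $1/n$-large games admit $(t,o(1))$-resilient mediators exactly when $t=o(n)$. The optimal exponent of $t/n$ lies in $[1/6,1/2]$ for general games and in $[1/3,1/2]$ for aggregative games. We leave both values open. Our results also do not address coalitions whose members pool their recommendations before acting.

## A Omitted Proofs for the Mediators

*Proof of Lemma 1.* For $f:[k]\to[k]$, write $R_f(q,G)=\sum_aq(a)\,(G(f(a))-G(a))$.

Row $a$ of $Q_s$ runs exponential weights on the gains $q_s(a)G_s$. The usual potential argument with Hoeffding's lemma, valid for arbitrary real gains, gives
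$$\sum_sq_s(a)\Big(G_s(f(a))-\sum_{a'}Q_s(a,a')G_s(a')\Big)\le\frac{\ln k}\beta+\frac\beta2\sum_sq_s(a)^2\|G_s\|_\infty^2 .$$
Summing over $a$ and using $q_sQ_s=q_s$,
$$\sum_sR_f(q_s,G_s)\le\frac{k\ln k}\beta+\frac\beta2\sum_s\|G_s\|_\infty^2 .$$

Player $i$'s gain from applying $f$ to her recommendation is $\frac1T\sum_s\mathbb E\,R_f(p_{i,s},F_i(p_s))$. The form $R_f$ is bilinear, and $F_i(p_s)$ is determined by the earlier shared randomness. Therefore
$$\mathbb E\,R_f(p_{i,s},F_i(p_s))=\mathbb E\,R_f(q_{i,s},F_i(p_s))\le\mathbb E\,R_f(q_{i,s},G_{i,s})+2b .$$
Her gain is at most $k\ln k/(\beta T)+\beta V/2+2b=\alpha$. ∎

*Proof of Lemma 5.* Changing one player's strategy at a time, and then using Cauchy–Schwarz, gives
$$|F_i(p)(a)-F_i(p')(a)|\le\frac1n\sum_j\mathrm{TV}(p_j,p'_j)\le\frac1n\sum_j\big\|\sqrt{p_j}-\sqrt{p'_j}\big\|\le\|z(p)-z(p')\| .$$
Hence $h(x)=\min\{1,\ \min_p[F_i(p)(a)+\|x-z(p)\|]\}$ is a $1$-Lipschitz function from $\mathbb R^{nk}$ to $[0,1]$ with $h(z(p))=F_i(p)(a)$.

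For $\sigma>0$, form the Lasry–Lions envelope
$$h^-(y)=\min_x\Big\{h(x)+\frac{\|x-y\|^2}{4\sigma}\Big\},\qquad h_\sigma(z)=\max_y\Big\{h^-(y)-\frac{\|y-z\|^2}{2\sigma}\Big\}.$$
Both operations preserve the Lipschitz constant. Moreover $h-\sigma\le h^-\le h$ and $h^-\le h_\sigma\le h^-+\sigma/2$, so $|h_\sigma-h|\le\sigma$.

The function $h_\sigma(z)+\|z\|^2/(2\sigma)$ is a maximum of affine functions, so it is convex. On the other hand,
$$h_\sigma(z)-\frac{\|z\|^2}{2\sigma}=\max_y\Big\{\Big[h^-(y)-\frac{\|y\|^2}{4\sigma}\Big]-\frac{\|y-2z\|^2}{4\sigma}\Big\}.$$
The bracket is a minimum of affine functions of $y$. The maximand is thus jointly concave in $(y,z)$, and so the left side is concave. A function that is both semiconvex and semiconcave with constant $1/\sigma$ is differentiable with $(1/\sigma)$-Lipschitz gradient, and this applies to $h_\sigma$.

Put $h^{(0)}=0$ and $h^{(\ell)}=h_{2^{-\ell}}$ for $\ell\ge1$. For every $\ell\ge0$, the function $h^{(\ell)}$ is $1$-Lipschitz, lies within $2^{-\ell}$ of $h$, and has $2^\ell$-Lipschitz gradient. All three claims follow for $g^\ell_{i,a}=h^{(\ell)}-h^{(\ell-1)}$. ∎

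## B Proofs of the Lower Bounds

*Proof of Theorem 8.* Let $m=\lceil n/2\rceil$, and let $d$ be the power of two in $(m/64,m/32]$. Put $A=30\alpha\le1/32$ and $\pi=32A/\sqrt d$.

*A code.* Draw $E\in\mathbb F_2^{m\times d}$ with independent Bernoulli$(\pi)$ entries. If $v$ has weight $r\ge1$, then the weight of $Ev$ is binomial with mean $m\nu_r$, where
$$\nu_r=\tfrac12\big(1-(1-2\pi)^r\big)\ge\tfrac14\min\{r\pi,1\}.$$
By Chernoff's bound, this weight lies outside $[m\nu_r/2,\,2m\nu_r]$ with probability at most $2e^{-m\nu_r/8}$. The sum of these probabilities over $v\neq0$ is at most
$$2\sum_{r\ge1}d^re^{-mr\pi/32}+2^{d+1}e^{-m/32}=o(1),$$
because $m\pi=\Omega(n^{1/6})$. Fix a matrix $E$ for which none of these events occurs.

Identify $\{\pm1\}^d$ with $\mathbb F_2^d$, and write $x(y)=Ey$. If $y,y'$ differ in $r$ places, then $x(y),x(y')$ differ in at least $\frac n{16}\min\{r\pi,1\}$ places. If $r=1$, they differ in at most $2m\pi=O(\alpha\sqrt n)$ places.

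*The game.* Let $H$ be a $d\times d$ Hadamard matrix, let $w(y)=Hy/\sqrt d$, and let $\psi$ be truncation to $[-1,1]$. For $y,y'$ at distance $r$,
$$|A\psi(w_j(y))-A\psi(w_j(y'))|\le2A\min\{r/\sqrt d,1\}\le\tfrac1{16}\min\{r\pi,1\}.$$
So $x(y)\mapsto A\psi(w_j(y))$ is $1/n$-Lipschitz in Hamming distance. Extend it to a $1/n$-Lipschitz function $\Psi_j:\{0,1\}^m\to[-A,A]$.

There are $m$ *data players*, with types and actions in $\{0,1\}$. Each gets utility $1$ for playing her type and $0$ otherwise. There are $d$ *followers*. Follower $j$ chooses $b_j\in\{\pm1\}$ and gets $\frac12+b_j\Psi_j(\mathbf a)$, where $\mathbf a$ is the data players' action profile. All remaining players have utility zero. This game is $1/n$-large.

*Recommendations correlate with $y$.* At type profile $x(y)$, accuracy implies that each data player misses her type with probability at most $\alpha$. Hence $\mathbb E|\Psi_j(\mathbf a)-A\psi(w_j)|\le\alpha$.

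Comparing follower $j$'s recommendation with the constant action $\operatorname{sign}(w_j)$ gives
$$A\,|\psi(w_j)|\;\mathbb E|\operatorname{sign}(w_j)-b_j|\le3\alpha .$$
It follows that $w_j\,\mathbb E\,b_j\ge|w_j|-(1+|w_j|)/10$.

Now let $y$ be uniform. Since $\mathbb E\,w_j^2=1$ and $\mathbb E\,w_j^4\le3$, we have $\mathbb E|w_j|\ge1/\sqrt3$. Thus $\hat y=H^{\mathsf T}\mathbf b/\sqrt d$ satisfies
$$\|\hat y\|^2=d,\qquad\mathbb E\langle y,\hat y\rangle=\sum_j\mathbb E[w_jb_j]\ge0.4\,d .$$

*Privacy limits the correlation.* Let $\Gamma$ be the largest total variation distance between the laws of $\mathbf b$ at two vectors $y$ that differ in one coordinate. Fix a coordinate $l$, and let $\hat y'$ be a maximally coupled output after flipping $y_l$. By symmetry and Cauchy–Schwarz,
$$\mathbb E[y_l\hat y_l]=\tfrac12\mathbb E[y_l(\hat y_l-\hat y'_l)]\le\sqrt{\Gamma\,\mathbb E\,\hat y_l^2}.$$
Summing over $l$ gives $0.4\,d\le d\sqrt\Gamma$, so $\Gamma\ge0.16$.

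Flipping one coordinate of $y$ changes $O(\alpha\sqrt n)$ types, all belonging to data players. Joint differential privacy therefore gives $\Gamma\le O(\alpha\sqrt n)\,(\epsilon+\delta)$. ∎

*Proof of Theorem 9.* There are $m=n/2$ data players and $m$ followers, all with actions in $\{0,1\}$. A data player of type $\theta\in\{0,1\}$ gets $\frac12$ for playing $\theta$, plus half the fraction of followers who do not play $\theta$. A follower gets half the fraction of data players whose action matches her own. This game has aggregate dimension $1$. We may assume $0<\eta\le1/48$.

Resilience implies that play at each type profile is an $\eta$-approximate correlated equilibrium. So each data player misses her type with probability at most $2\eta$.

Let $y_r$ be the expected fraction of followers playing $1$ when exactly the first $r$ data players have type $1$. The followers' constant deviations give
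$$(r/m-\tfrac12)(1-y_r)\le3\eta,\qquad(\tfrac12-r/m)\,y_r\le3\eta .$$
Hence $y_r\le\frac14$ when $r/m\le\frac12-12\eta$, and $y_r\ge\frac34$ when $r/m\ge\frac12+12\eta$. Thus $y_r$ rises by at least $\frac12$ over an interval of length at most $12\eta n+2$.

Take $r<r'\le r+t$, and let players $r+1,\dots,r'$ opt out and play their types. The reports are then the same at the two type profiles. Let $y_\bot$ be the resulting expected fraction of followers playing $1$. Resilience gives $y_{r'}\le y_\bot+2\eta$ at profile $r'$, and $y_\bot\le y_r+2\eta$ at profile $r$. So $y_{r'}-y_r\le4\eta$.

Covering the interval by steps of length at most $t$ yields
$$\tfrac12\le4\eta\,(12\eta n/t+3)\le48\eta^2n/t+\tfrac14 .$$
Therefore $\eta\ge\sqrt{t/(192n)}\ge\frac1{48}\sqrt{t/n}$. ∎
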